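# Leading Dynamics to Good Behavior: A Short Proof and a Tight Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balcan, Blum and Mansour studied players in a fair cost-sharing game who first randomize between best response and a proposed optimal solution, and then commit to one of the two. When the proposal is followed with at least a constant probability, they bounded the expected cost after polynomially many steps by $O(\log n\log(nm)\,\mathrm{OPT})$, for $n$ players and $m$ edges. We give a short proof based on one sampling identity and one linear recurrence, with no concentration inequalities. It yields the stronger bound $O(\log n\cdot \mathrm{OPT})$, which is tight for directed graphs, after $O(n\log^2 n)$ steps. Like the original analysis, this bound is conditioned on the high-probability event that every player moves early on. We also prove an unconditional version, with a term for the initial cost that decays exponentially.

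## 1 Introduction

Fair cost sharing is a standard example of a game in which it matters which equilibrium is reached. With $n$ players, some equilibrium costs $O(\log n)$ times the optimum, while others may cost $n$ times the optimum [1]. Best-response dynamics cannot be relied on to escape the bad ones, so it is natural to ask whether a little outside information helps.

Balcan, Blum and Mansour [5] showed that it does. In their Learn-then-Decide model, a low-cost solution $B$ is announced and players move in random order. For a while, each mover follows $B$ with probability at least $\beta$ and otherwise plays a best response. Then each player commits, in any way it likes, to one of these two options. Their main theorem [5, Theorem 4] says that for optimal $B$ and constant $\beta$, polynomially many exploration steps give expected cost $O(\log n\log(nm)\,\mathrm{OPT})$ at every later time.

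Their proof first makes $B$ cheap for every player at every step. It splits the edges by traffic, and applies Chernoff bounds with a union bound over edges and times. It then applies the Hoeffding–Azuma inequality to a truncated, stopped supermartingale to find a moment of low cost. A separate induction controls the rest of the exploration phase.

We show that all of these steps can be dropped. It is enough for $B$ to be cheap in expectation for a random player, and this has a two-line proof. The expected potential then obeys a single linear recurrence, which both brings it down and keeps it down.

### 1.1 Our Results

Our main result (Theorem 4) holds for any proposal $B$, any initial state and any $\beta\in(0,1]$. Condition on every player moving in the first $\lceil 3n\ln n\rceil$ steps, an event of probability at least $1-n^{-2}$. Then $O(n\log^2 n)$ exploration steps suffice for the *largest* cost ever seen afterwards to have expectation
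$$O\big(\beta^{-1}\log n\big)\cdot \mathrm{cost}(B).$$
For optimal $B$ and constant $\beta$, this is the theorem of [5] with the factor $\log(nm)$ removed. The remaining $\log n$ is necessary in directed graphs.

The proof in [5] also assumes that every player moves early on. Without this assumption, our bound gains an additive term $ne^{-T^*/n}$ times the initial cost, where $T^*$ is the length of the exploration phase. We show that some dependence on the initial cost is then unavoidable.

The same lemmas cover the other cost-sharing theorem of [5], for the Smoothly Adaptive model. Suppose that each source–sink pair in use has $\Omega(m)$ players, and that $B$ is followed with at least a constant probability for a sufficient polynomial number of steps. Then with high probability the cost is $O(\mathrm{cost}(B))$ forever after (Theorem 5). For a constant factor, [5, Theorem 5] also requires $\Omega(\log(nm))$ players per pair. We do not treat the separate results of [5] on consensus games.

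### 1.2 Related Work

**The original analysis:** The closest work is [5], and we know of no simpler earlier proof of its main theorem. Our comparisons refer to the conference version; we have not checked them against the journal version. We keep three ideas from it: tracking the potential under a random mover, a crude bound once everyone has moved, and the harmonic-sum argument for the commitment phase. The second half of the proof of Theorem 5 is also from [5], which adapts it from [4]. All of these are proved in full below.

**Advertising and sampling:** In the public service advertising model [3], a random set of players is drawn once and follows the advice. Lemma 2 is essentially the estimate used there, where it comes from an inverse moment of the binomial distribution. Our leave-one-out proof is a standard device, in the spirit of the cost-share analysis of boosted sampling [7]. The observation that shortens the proof is that this static estimate applies at each single step of the adaptive process. Results for covering games were carried from advertising to Learn-then-Decide in [6].

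**Potential arguments:** The potential is Rosenthal's [9], and its comparison with the social cost is from [1]. Deducing geometric decay from such a comparison is familiar from work on best-response dynamics [2, 10].

## 2 A Formal Framework

### 2.1 Notation and Definitions

A *fair cost-sharing game* has $n\ge2$ players and a directed or undirected graph with $m$ edges of costs $c_e\ge0$. For a set $U$ of edges, let $c(U)=\sum_{e\in U}c_e$. A state $s=(P_1,\dots,P_n)$ gives each player a path from its source to its sink. If $x_e$ players use edge $e$, then
$$\mathrm{cost}_i(s)=\sum_{e\in P_i}\frac{c_e}{x_e},\qquad \mathrm{cost}(s)=\sum_i\mathrm{cost}_i(s)=c\Big(\bigcup_iP_i\Big).$$
The least cost of a state is $\mathrm{OPT}$. The proposal is a state $B=(B_1,\dots,B_n)$, and we write $C=\mathrm{cost}(B)$.

### 2.2 The Model

Play starts in an arbitrary state $s^0$, and $s^t$ is the state after $t$ steps. At step $t$ a uniformly random player $i_t$ moves. With probability $p_t$ it takes its proposed path, and otherwise it takes a best response to $s^{t-1}$. Both $p_t$ and the tie-breaking may depend on the mover and on the whole past.

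We realize the coin by a uniform number $u_t\in[0,1]$: the mover follows $B$ if $u_t\le p_t$. All the $i_t$ and $u_t$ are mutually independent.

**Learn then Decide model:** For a time $T^*$ fixed in advance, $p_t\ge\beta$ for all $t\le T^*$. Each player then commits arbitrarily either to always following $B$ or to always playing a best response.

**Smoothly Adaptive model:** There is no commitment, and players adjust their probabilities slowly. We use only the consequence that $p_t\ge\beta$ up to a specified time.

Throughout, $T_0=\lceil3n\ln n\rceil$, and $A$ is the event that every player moves in the first $T_0$ steps. Some player is still unmoved at time $t$ with probability at most $n(1-1/n)^t\le ne^{-t/n}$. Hence $\Pr[A]\ge1-n^{-2}$. We write $\mathbb E_A$ for expectation conditioned on $A$.

## 3 Fair Cost Sharing

Let $H(x)=1+\frac12+\dots+\frac1x$, with $H(0)=0$, and put $H=H(n)$. The potential of a state is $\Phi(s)=\sum_ec_eH(x_e)$.

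**Fact 1** *When one player changes its path, $\Phi$ changes by exactly the change in that player's cost. Moreover,*
$$\mathrm{cost}(s)\le\Phi(s)\le H\cdot\mathrm{cost}(s)\qquad\text{and}\qquad\Phi(s)\le\sum_ic(P_i).$$

Indeed, the $x$-th user of $e$ adds to $\Phi$ exactly its share $c_e/x$, and $1\le H(x)\le\min(H,x)$ for $1\le x\le n$.

A mover pays at most $c(B_i)\le C$ just after its move, and it pays at least a $1/n$ fraction of the cost of its path. So every player who has moved is on a path with $c(P_i)\le nC$. In particular,
$$\Phi(s^{T_0})\le n^2C\quad\text{on the event }A.\tag{1}$$

**Overview of the Results and Analysis:** The proof tracks one quantity. For a set $R$ of players, let
$$a_i(R)=\sum_{e\in B_i}\frac{c_e}{|\{j\in R\cup\{i\}:e\in B_j\}|}.$$
This is what player $i$ would pay for $B_i$ if it shared only with the members of $R$, each on its proposed path.

Suppose the members of $R$ are on their proposed paths in state $s$. Further users only lower the shares, so player $i$ can take $B_i$ for at most $a_i(R)$, and a best response costs no more. By Fact 1, either move leads to a state $s'$ with
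$$\Phi(s')-\Phi(s)\le a_i(R)-\mathrm{cost}_i(s).\tag{2}$$
We apply (2) to a random set $R$ during exploration, and to a growing set $R$ after commitment.

### 3.1 The Main Arguments

We start with the sampling identity.

**Lemma 2** *If $R$ contains each player independently with probability $\beta$, then $\mathbb E\sum_{i=1}^na_i(R)\le C/\beta$.*

**Proof:** The value $a_i(R)$ is determined by $R\setminus\{i\}$, so it is independent of the event $i\in R$. Also, the shares of the members of $R$ add up to the cost of their edges. Therefore
$$\beta\;\mathbb E\sum_{i=1}^na_i(R)=\mathbb E\sum_{i\in R}a_i(R)=\mathbb E\;c\Big(\bigcup_{i\in R}B_i\Big)\le C.\qquad\blacksquare$$

The players who follow $B$ at a given time may be correlated in complicated ways. The next proof shows that they still *contain* an independent sample.

**Lemma 3** *Suppose $p_1,\dots,p_T\ge\beta$. Then for $T_0\le t<T$,*
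$$\mathbb E_A\Phi(s^{t+1})\le\mathbb E_A\Phi(s^t)+\frac1n\Big(\frac C\beta-\mathbb E_A\,\mathrm{cost}(s^t)\Big).$$

**Proof:** Condition on any movers $i_1,\dots,i_t$ for which $A$ holds. Let $\tau(j)\le t$ be the last step at which player $j$ moved, and set
$$R=\{j:u_{\tau(j)}\le\beta\}.$$
The steps $\tau(j)$ are fixed and distinct, so $R$ contains each player independently with probability $\beta$. Since $p_{\tau(j)}\ge\beta$, every member of $R$ is on its proposed path in $s^t$.

The next mover is uniform and independent of $(s^t,R)$. By (2), the expected change in $\Phi$ is therefore at most
$$\frac1n\,\mathbb E\Big[\sum_ia_i(R)-\mathrm{cost}(s^t)\Big].$$
Now apply Lemma 2 and average over $i_1,\dots,i_t$. $\blacksquare$

We can now prove the main theorem.

**Theorem 4** *Consider a fair cost-sharing game in the Learn then Decide model, with $T^*\ge T_0+2nH\ln n$. Let $M=\max_{t\ge T^*}\mathrm{cost}(s^t)$. Then*
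$$\mathbb E_AM\le\Big(\frac H\beta+H+1\Big)C,$$
*and without conditioning,*
$$\mathbb EM\le\Big(\frac H\beta+H+2\Big)C+ne^{-T^*/n}\,\mathrm{cost}(s^0).$$

**Proof:** *Exploration.* Let $y_t=\mathbb E_A\Phi(s^t)-HC/\beta$. Since $\mathrm{cost}\ge\Phi/H$, Lemma 3 gives
$$y_{t+1}\le\Big(1-\frac1{nH}\Big)y_t\qquad(T_0\le t<T^*).$$
By (1), $y_{T_0}\le n^2C$, so $y_{T^*}\le e^{-2\ln n}\,n^2C=C$.

*Commitment.* Best responses never raise $\Phi$. So after $T^*$, only the first move of each player committed to $B$ can raise it. List these players as $j_1,j_2,\dots$ in the order of those moves. When $j_k$ moves, its predecessors are on their proposed paths, so by (2) the potential rises by at most $a_{j_k}(\{j_1,\dots,j_{k-1}\})$. An edge $e$ of $B$ contributes $c_e,c_e/2,c_e/3,\dots$ to these bounds in turn, so they total at most $HC$. Thus $M\le\Phi(s^{T^*})+HC$, which proves the first inequality.

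*Removing the conditioning.* At any time, the paths of players who have moved cost at most $n^2C$ in total. The other players use only edges of $s^0$. Hence the complement of $A$ contributes to $\mathbb EM$ at most
$$n^{-2}\cdot n^2C+\Pr[\text{some player is unmoved at time }T^*]\cdot\mathrm{cost}(s^0).$$
The probability is at most $ne^{-T^*/n}$, which proves the second inequality. $\blacksquare$

**The initial state:** If $C>0$ and also $T^*\ge n\ln(n\,\mathrm{cost}(s^0)/C)$, the last term of the theorem is at most $C$. So an exploration phase polynomial in the length of the input gives $\mathbb EM=O(\beta^{-1}\log n)\,C$ with no conditioning.

No unconditional bound of this form can hold with $T^*$ depending only on $n$ and $m$. Take two parallel edges of costs $1$ and $L>1$, and start all players on the second. Then $\mathrm{OPT}=1$, but the expected cost at time $T^*$ is at least $(1-1/n)^{T^*}L$, and $L$ is arbitrary. The theorem of [5] must therefore be read either conditionally, as in its proof, or with $T^*$ depending on the edge costs. Theorem 4 covers both readings.

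**Tightness:** We use the directed example of [1]. Player $i$ can take a private edge of cost $1/i$, or a free edge leading to a common edge of cost $2$. Thus $\mathrm{OPT}\le2$. If $q\ge1$ players use the common edge, the highest-numbered one has $i\ge q$ and pays $2/q>1/i$. So the only equilibrium uses all the private edges, at cost $H$. If everyone commits to best response, play almost surely reaches it and stays there. The cost is then at least $H\cdot\mathrm{OPT}/2$.

Lemma 3 also handles the adaptive model.

**Theorem 5** *Consider a fair cost-sharing game in the Smoothly Adaptive model, in which every source–sink pair in use has at least $k$ players. Let $\ell\ge1$ be an integer, let $T_1=\ell(T_0+n^3)$, and suppose $p_t\ge\beta$ for all $t\le T_1$. Then with probability at least $1-2^{-\ell}$,*
$$\mathrm{cost}(s^t)\le e^{m/k}\Big(\frac6\beta+1\Big)C\qquad\text{for all }t\ge T_1.$$

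**Proof:** Sum Lemma 3 over the $n^3$ times $T_0\le t<T_0+n^3$, and use (1) and $\Phi\ge0$. Given $A$, the average cost over these times has expectation at most $C/\beta+C\le2C/\beta$. By Markov's inequality, one of these states has cost at most $6C/\beta$ with probability at least $\frac23\Pr[A]\ge\frac12$.

This holds from any initial state, so it applies to each of the $\ell$ blocks of $T_0+n^3$ steps, conditioned on the earlier blocks. Such a state is therefore reached by time $T_1$ with probability at least $1-2^{-\ell}$.

From that moment on, let $U$ consist of the edges of $B$, the edges of that state, and all edges used since. Initially $c(U)\le(6/\beta+1)C$, and $c(U)$ always bounds the current cost.

Only a best response can enlarge $U$. Some player with the mover's source and sink currently pays at most $c(U)/k$, and the mover could take that player's path for no more. The mover pays in full for edges outside $U$, so $c(U)$ grows by a factor of at most $1+1/k$. Since $U$ is enlarged at most $m$ times, the total factor is at most $e^{m/k}$. $\blacksquare$

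## 4 Conclusions and Future Directions

Once everyone has moved, and for as long as exploration lasts, the followers of $B$ contain an independent sample of the players at rate $\beta$. The sample's shares add up to at most $\mathrm{cost}(B)$, so the prices of the advice to all players add up to at most $\mathrm{cost}(B)/\beta$ in expectation. This is all that the potential argument needs, and for constant $\beta$ it matches the price of stability of directed games up to a constant factor.

**Open questions and future directions:** Our tightness example is directed. For undirected games, a recent preprint [8] bounds the price of stability by $O((\log\log n)^2)$, and one may ask whether a suitable proposal leads the dynamics to a comparable cost. We also do not settle the question of [5] about the Smoothly Adaptive model with few players per pair, since Lemma 3 applies only while the probabilities stay at least $\beta$.

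## References

[1] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler and T. Roughgarden. The price of stability for network design with fair cost allocation. *FOCS*, 2004.

[2] B. Awerbuch, Y. Azar, A. Epstein, V. Mirrokni and A. Skopalik. Fast convergence to nearly optimal solutions in potential games. *EC*, 2008.

[3] M.-F. Balcan, A. Blum and Y. Mansour. Improved equilibria via public service advertising. *SODA*, 2009.

[4] M.-F. Balcan, A. Blum and Y. Mansour. The price of uncertainty. *EC*, 2009.

[5] M.-F. Balcan, A. Blum and Y. Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *ICS*, 2010. Journal version: *SIAM J. Comput.* 42(1):230–264, 2013.

[6] M.-F. Balcan, S. Krehbiel, G. Piliouras and J. Shin. Near optimality in covering and packing games by exposing global information. arXiv:1109.3606, 2011.

[7] A. Gupta, M. Pál, R. Ravi and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. *STOC*, 2004.

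[8] A. Mamageishvili. Random group rerouting in network-design games. arXiv:2612.09624, 2026.

[9] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Int. J. Game Theory* 2:65–67, 1973.

[10] T. Roughgarden. Intrinsic robustness of the price of anarchy. *STOC*, 2009.
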